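\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}

\title{Projecting the Error: A Short Convergence Proof for Dense CCE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Clustered Compositional Embeddings (CCE) train an embedding table directly in compressed form.
The method is backed by a theorem of \citet{ta}: on a least squares problem with data $X$, each iteration of Dense CCE with $k$ Gaussian columns multiplies the expected excess loss by at most $(1-\rho)^k$, where $\rho=\sigma_{\min}(X)^2/\norm{X}_F^2$.
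We give a short, self-contained proof from rotational symmetry and the fact that a variance is nonnegative.
It treats all $k$ columns at once, and it yields the better factor $1-k\rho$.
\end{abstract}

\section{Introduction}

A recommendation model stores one vector for every ID it knows, and the resulting table can be too large to train in full.
\citet{ta} proposed CCE, which keeps a small table and periodically supplies it with fresh random directions to learn along.
Their main theorem says that a dense version of this procedure, applied to least squares, reaches the loss of the uncompressed table at an exponential rate.

The rate is the familiar one from randomized Kaczmarz and coordinate descent \citep{sv,ll}, where it takes only a few lines to derive.
For Gaussian directions, the arguments we know of either lose a constant, evaluate fourth moments on the sphere, or need a special inequality for ratios of random variables.

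\emph{Where is the difficulty?}
If the current error is $t$, the best step along a direction $g$ lowers the loss by $\langle Xt,Xg\rangle^2/\norm{Xg}^2$.
Coordinate descent picks its sampling probabilities to cancel this denominator, which we are not free to do.
Nor can we afford a crude estimate, since for a single direction and $X=I$ the claimed one-step bound is an equality.

We never look at the best step.
Instead we project $t$ onto the random subspace in the ordinary Euclidean way, ignoring $X$, and move a fixed fraction of the way.
For a single direction this comparison is due to \citet{smg}, who evaluate it with an explicit moment formula.
Our observation is that the formula is unnecessary.
Symmetry leaves two unknown coefficients, and the proof needs only their sum and their signs.
These are as easy to find for $k$ directions as for one.

This paper contributes the following:
\begin{itemize}
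\item A complete proof of the theorem of Tsang and Ahle with one short lemma. It uses no singular value decomposition, no expectation of a ratio, no fourth moment formula and no induction over the random columns.
\item The per-iteration factor $1-k\rho$ in place of $(1-\rho)^k$. The first iteration attains this factor when all singular values of $X$ are equal.
\end{itemize}

\section{Background and Related Work}

Earlier analyses come from several areas, so we restate them all as bounds on one quantity.
Throughout, $X\in\R^{n\times d_1}$ is nonzero, we abbreviate $d=d_1$, and
\[
\sigma_{\min}=\min_{\norm{t}=1}\norm{Xt},
\qquad
\rho=\sigma_{\min}^2/\norm{X}_F^2 .
\]
No result in this section is used in our proof.

\subsection{Iterations as Random Projections}

Say that a random matrix $G\in\R^{d\times k}$ has \emph{gain} $\gamma$ if
\[
\E\Big[\min_{m\in\R^k}\norm{X(t-Gm)}^2\Big]\le(1-\gamma)\norm{Xt}^2
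\qquad\text{for all } t\in\R^d .
\]
Equivalently, projecting $Xt$ onto the column space of $XG$ retains, on average, at least a fraction $\gamma$ of its squared length.
The CCE theorem requires gain $1-(1-\rho)^k$ for standard Gaussian $G$.

\textbf{Randomized Coordinate Descent} \citep{ll}, following \citet{sv}, has gain $\rho$.
Here $G$ is a single coordinate vector $e_j$, drawn with probability proportional to $\norm{Xe_j}^2$.

\textbf{Gaussian Sketch-and-Project} \citep{gr} uses a single Gaussian column.
Its analysis gives gain $\frac2\pi\rho$.

\textbf{Block Gaussian Sketches} were analyzed by \citet{rn} and \citet{dr}.
The latter obtain gain $k\rho/C$ for an absolute constant $C$, and gain $(1-\epsilon)k\rho$ with $\epsilon\le(4k+8\log(3d))/d$.
They also obtain larger gains when the spectrum decays, which we do not attempt.
Because of the losses $C$ and $\epsilon$, these bounds do not give the CCE theorem for all parameters.

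\textbf{Random Pursuit} \citep{smg} is the closest work, and it offers the simplest earlier route to the theorem that we know.
For $u$ uniform on the sphere, their Lemmas 5 and 6 compare exact line search with a fixed multiple of the step $\langle t,u\rangle u$.
They evaluate this step by the fourth moment identity of their Lemma 2,
\[
\E\big[\langle t,u\rangle^2\norm{Xu}^2\big]=\frac{\norm{X}_F^2\norm{t}^2+2\norm{Xt}^2}{d(d+2)},
\]
and optimize the multiple.
The resulting gain is $\rho'=\frac{d+2}{d(2+1/\rho)}$, which lies between $\rho$ and $(1+2/d)\rho$.
This settles $k=1$.
A further induction over the columns of $G$, as in \citet{ta} or \citet[Section 2.3]{lr}, gives the full theorem.

\textbf{The Original CCE Analysis} \citep{ta} also starts from $k=1$.
It diagonalizes $X$, cancels cross terms and reduces to the smallest singular direction.
It then proves $\E[a_d/\sum_j p_ja_j]\ge1$ for i.i.d.\ positive $a_j$ and probability weights with $p_d\le1/d$, by two symmetrizations and two applications of Jensen's inequality.
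An induction over the columns finishes the argument.

\textbf{Stochastic Subspace Descent} \citep{kbdt} uses a rescaled projection onto a uniformly random subspace as an unbiased estimate of a gradient.
We apply the same estimate to the error vector.
The symmetry argument that gives the form of its first two moments is standard.

\medskip
Our proof keeps the comparison step of Random Pursuit and removes both the moment computation and the induction.
Table~\ref{tab:proofs} sets the three routes side by side.

\begin{table}[ht]
\centering
\caption{\textbf{Three routes to the CCE theorem.} All three use the rotation invariance of Gaussians and the same reduction to a single iteration.}
\label{tab:proofs}
\vspace{.5em}
\small
\begin{tabular}{llll}
\toprule
Proof & Key estimate & From $1$ to $k$ columns & Factor\\
\midrule
\citet{ta} & SVD and a ratio inequality & induction & $(1-\rho)^k$\\
Via \citet{smg} & fourth moments on the sphere & induction & $(1-\rho')^k$\\
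This paper & $\E[Z^2]\ge\E[Z]^2$ & not needed & $1-k\rho$\\
\bottomrule
\end{tabular}
\end{table}

\section{Dense CCE}

The task is to find a table $T\in\R^{d_1\times d_2}$ with small loss $\norm{XT-Y}_F^2$.
Algorithm~\ref{alg:cce}, due to Tsang and Ahle, appends $k$ Gaussian columns to the current table and solves the problem within the span of the result.

\begin{algorithm}[ht]
\caption{Dense CCE \citep{ta}}
\label{alg:cce}
\begin{algorithmic}[1]
\Require $X\in\R^{n\times d_1}$, $Y\in\R^{n\times d_2}$, number of fresh columns $k$
\State $T_0=0\in\R^{d_1\times d_2}$
\For{$i=1,2,\dots$}
\State $G_i\sim N(0,1)^{d_1\times k}$ \Comment{Independent of the past}
\State $H_i=[T_{i-1}\mid G_i]$
\State $M_i\in\argmin_M\norm{XH_iM-Y}_F^2$ \Comment{Ties broken by any measurable rule}
\State $T_i=H_iM_i$
\EndFor
\end{algorithmic}
\end{algorithm}

Section~\ref{sec:proof} proves the following guarantee.

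\begin{theorem}\label{thm:main}
Let $1\le k<d_1$, and let $T^*$ minimize $\norm{XT-Y}_F^2$.
For every $i\ge0$, Algorithm~\ref{alg:cce} satisfies
\begin{align*}
\E\big[\norm{XT_i-Y}_F^2\big]
&\le(1-k\rho)^{i}\,\norm{XT^*}_F^2+\norm{XT^*-Y}_F^2\\
&\le(1-\rho)^{ik}\,\norm{XT^*}_F^2+\norm{XT^*-Y}_F^2 .
\end{align*}
\end{theorem}

The second line is Theorem 3.1 of \citet{ta}, whose assumption $k>d_2$ we do not need.
Their appendix states a version with $k-d_2$ fresh columns and exponent $i(k-d_2)$, which is Theorem~\ref{thm:main} with $k-d_2$ in place of $k$.
If $X$ has a kernel then $\rho=0$, and Appendix~\ref{sec:rank} shows that the smallest nonzero singular value can be used instead.

Their two consequences, for equal singular values and for noise adapted to $X$, improve in the same way.

\begin{corollary}\label{cor:main}
Suppose that $X^\top X$ is a multiple of the identity.
Alternatively, suppose that $X$ has full column rank, with thin singular value decomposition $U\Sigma V^\top$, and that each $G_i$ is replaced by $V\Sigma^{-1}G_i$.
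Then, for $1\le k<d_1$,
\[
\E\big[\norm{XT_i-Y}_F^2\big]\le(1-k/d_1)^i\,\norm{XT^*}_F^2+\norm{XT^*-Y}_F^2 ,
\]
with equality at $i=1$.
\end{corollary}

\begin{proof}
In the first case $\rho=1/d_1$, so the bound is Theorem~\ref{thm:main}.
Moreover $T_1$ is the orthogonal projection of $T^*$ onto the column space of $G_1$.
By \eqref{eq:mean} below, this projection retains on average exactly a fraction $k/d_1$ of the squared norm, which gives the equality.
In the second case, the matrices $\Sigma V^\top T_i$ are iterates of the unmodified algorithm on the data $(U,Y)$, with the same losses, and $U^\top U=I$.
\end{proof}

In particular, $k\rho$ in Theorem~\ref{thm:main} cannot be replaced by $ck\rho$ for any $c>1$.

\section{Proof of the Main Theorem}\label{sec:proof}

We use two facts about $\rho$:
\begin{equation}\label{eq:rho}
\rho\norm{X}_F^2\le\norm{Xt}^2\ \text{ for every unit vector } t,
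\qquad\text{and}\qquad
\rho d\le1 .
\end{equation}
The first is the definition.
The second follows by summing the first over the standard basis.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The columns of $XT^*-Y$ are orthogonal to those of $X$, so for every $T$,
\begin{equation}\label{eq:pyth}
\norm{XT-Y}_F^2=\norm{X(T^*-T)}_F^2+\norm{XT^*-Y}_F^2 .
\end{equation}
Write $D_i=T^*-T_i$, and let $P_i$ be the orthogonal projection onto the column space of $G_i$.
The table $T_{i-1}+\rho d\,P_iD_{i-1}$ has the form $H_iM$, so its loss is at least that of $T_i$.
Therefore
\[
\E\big[\norm{XD_i}_F^2\big]
\le\E\big[\norm{X(D_{i-1}-\rho d\,P_iD_{i-1})}_F^2\big]
\le(1-k\rho)\,\E\big[\norm{XD_{i-1}}_F^2\big].
\]
For the last step, condition on $D_{i-1}$, which is independent of $P_i$, and apply Lemma~\ref{lem:step} below to each of its columns.
Iterating from $D_0=T^*$ and using \eqref{eq:pyth} gives the first bound.
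The second follows from $0\le1-k\rho\le(1-\rho)^k$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $1\le k<d$, and let $P$ be the orthogonal projection onto the column space of $G\sim N(0,1)^{d\times k}$.
Then for every $t\in\R^d$,
\[
\E\big[\norm{X(t-\rho d\,Pt)}^2\big]\le(1-k\rho)\norm{Xt}^2 .
\]
\end{lemma}

\begin{proof}
Assume $\norm{t}=1$ and put $z=dPt$.
For any orthogonal matrix $R$, the matrix $RG$ has the law of $G$, so $RPR^\top$ has the law of $P$.
Hence $\E[P]$ is a multiple of the identity, and its trace is $k$.
Since $P^\top P=P$, we get
\begin{equation}\label{eq:mean}
\E[P]=\tfrac kd I,\qquad \E[z]=kt,\qquad \E\big[\norm{z}^2\big]=kd .
\end{equation}
Likewise $Rz=d\,RPR^\top t$ has the law of $z$ whenever $Rt=t$.
It follows that
\[
\E[zz^\top]=a\,d\,tt^\top+bI
\]
for some $a,b\in\R$.
(In an orthonormal basis starting with $t$, sign changes of the last $d-1$ coordinates show that this matrix is diagonal, and permutations of them show that its last $d-1$ diagonal entries agree.)
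That common entry $b$ is a mean square, so $b\ge0$.
Taking traces gives $a+b=k$.
Finally $a\ge0$, because $d>1$ and
\[
ad+b=\E\big[\langle t,z\rangle^2\big]\ge\E\big[\langle t,z\rangle\big]^2=k^2\ge k=a+b .
\]
Now $\norm{Xz}^2=\tr(Xzz^\top X^\top)$, so the two facts in \eqref{eq:rho} give
\[
\rho\,\E\big[\norm{Xz}^2\big]=a\cdot\rho d\,\norm{Xt}^2+b\cdot\rho\norm{X}_F^2\le(a+b)\norm{Xt}^2=k\norm{Xt}^2 .
\]
Expanding the square,
\[
\E\big[\norm{X(t-\rho z)}^2\big]
=(1-2k\rho)\norm{Xt}^2+\rho^2\,\E\big[\norm{Xz}^2\big]
\le(1-k\rho)\norm{Xt}^2 .\qedhere
\]
\end{proof}

\section{Conclusion}

Dense CCE converges because it does at least as well as a damped Euclidean projection of its error.
The second moment of that projection is a nonnegative combination of a part along the error and an isotropic part.
The bound $\rho d\le 1$ controls the first part, and the definition of $\rho$ controls the second.

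Lemma~\ref{lem:step} is not specific to embedding tables.
It says that a Gaussian block has gain $k\rho$, so one may take $C=1$ in the general-spectrum bound of \citet[Corollary 3.4]{dr} for $k<d$.
(For their matrix $A$, take $X=(A^\top A)^{1/2}$.)
Like the original theorem, our result concerns only the dense algorithm.
Sparse CCE uses $K$-means and a Count Sketch, which is not rotation invariant, and we make no claim about it.

\begin{thebibliography}{9}

\bibitem[Derezi\'nski and Rebrova(2024)]{dr}
M.~Derezi\'nski and E.~Rebrova.
Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition.
\emph{SIAM Journal on Mathematics of Data Science}, 6, 2024. arXiv:2208.09585.

\bibitem[Gower and Richt\'arik(2015)]{gr}
R.~M. Gower and P.~Richt\'arik.
Randomized iterative methods for linear systems.
\emph{SIAM Journal on Matrix Analysis and Applications}, 36, 2015. arXiv:1506.03296.

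\bibitem[Kozak et~al.(2021)]{kbdt}
D.~Kozak, S.~Becker, A.~Doostan, and L.~Tenorio.
A stochastic subspace approach to gradient-free optimization in high dimensions.
\emph{Computational Optimization and Applications}, 79, 2021. arXiv:2003.02684.

\bibitem[Leventhal and Lewis(2010)]{ll}
D.~Leventhal and A.~S. Lewis.
Randomized methods for linear constraints: convergence rates and conditioning.
\emph{Mathematics of Operations Research}, 35, 2010.

\bibitem[Lok and Rebrova(2025)]{lr}
J.~Lok and E.~Rebrova.
Subspace-constrained randomized coordinate descent for linear systems with good low-rank matrix approximations.
arXiv:2506.09394, 2025.

\bibitem[Rebrova and Needell(2021)]{rn}
E.~Rebrova and D.~Needell.
On block Gaussian sketching for the Kaczmarz method.
\emph{Numerical Algorithms}, 86, 2021. arXiv:1905.08894.

\bibitem[Stich et~al.(2016)]{smg}
S.~U. Stich, C.~L. M\"uller, and B.~G\"artner.
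Variable metric random pursuit.
\emph{Mathematical Programming}, 156, 2016. Lemma numbers refer to arXiv:1210.5114.

\bibitem[Strohmer and Vershynin(2009)]{sv}
T.~Strohmer and R.~Vershynin.
A randomized Kaczmarz algorithm with exponential convergence.
\emph{Journal of Fourier Analysis and Applications}, 15, 2009.

\bibitem[Tsang and Ahle(2023)]{ta}
H.~L.-H. Tsang and T.~D. Ahle.
Clustering the sketch: dynamic compression for embedding tables.
In \emph{Advances in Neural Information Processing Systems}, 2023. arXiv:2210.05974.

\end{thebibliography}

\appendix

\section{Shortcuts that don't work}

The comparison step $\rho d\,Pt$ is both damped and built from an exact projection.
Neither feature can simply be dropped.

\begin{description}
\item[No damping]
Take $X=\operatorname{diag}(L,1)$, $t=e_2$ and $k=1$.
The first coordinate of $t-Pt$ is $-\sin\theta\cos\theta$ for a uniform angle $\theta$.
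Hence $\E[\norm{X(t-Pt)}^2]\ge L^2/8$, while $\norm{Xt}^2=1$.
For $L\ge3$ the full step increases the expected loss.

\item[Using $GG^\top$ in place of $P$]
Take $X=I$, $k=1$ and a unit vector $t$.
For a fixed step size $\alpha$ we have $\E[\norm{t-\alpha GG^\top t}^2]=1-2\alpha+(d+2)\alpha^2\ge1-\frac1{d+2}$.
This misses the required factor $1-\frac1d$.
\end{description}

\section{Rank-deficient data}\label{sec:rank}

Let $X$ have rank $r$, and define $\rho_+$ like $\rho$ but with the smallest nonzero singular value.
Let the columns of $V\in\R^{d\times r}$ be an orthonormal basis for the row space of $X$.
Put $X'=XV$ and $G'=V^\top G$.
Then $G'\sim N(0,1)^{r\times k}$, the parameter $\rho$ of $X'$ equals $\rho_+$, and
\[
X(t-Gm)=X'(V^\top t-G'm)\qquad\text{for all } t\in\R^d,\ m\in\R^k .
\]
If $k<r$, Lemma~\ref{lem:step} for $X'$, $G'$ and $V^\top t$ shows that $G$ has gain $k\rho_+$.
If $k\ge r$, then $G'$ is almost surely onto, and some $m$ makes the error zero.
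Algorithm~\ref{alg:cce} does at least as well as every table $T_{i-1}+G_iM'$, so we can apply these bounds to each column of $D_{i-1}$ as before.
Thus Theorem~\ref{thm:main} holds with the factors $\max(1-k\rho_+,0)^i\le(1-\rho_+)^{ik}$.

\end{document}
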